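# A Short Proof of the Error Estimate for Euler Approximations in Optimal Control of Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives a short and complete proof of Veliov's error estimate for the Euler discretization of optimal control problems for heterogeneous systems. The hypotheses are those of the original result: smooth data, dynamics of linear growth, a convex compact control set, and an approximate solution lying in a region of (strong) metric regularity of the optimality system. We write this system as one integral inclusion with a terminal condition, so that its whole residual is bounded by one Lipschitz inequality. The proof also accounts for the error of sampling the initial state. This error vanishes under the hypotheses of the original theorem and is of first order for Lipschitz initial states.

**Keywords:** optimal control, distributed systems, Euler scheme, metric regularity

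## 1 Introduction

A heterogeneous control system is a family of ordinary differential equations, indexed by a parameter $p\in P=[0,\Pi]$, whose members interact through an integral. Following Veliov [8], we consider on $D=[0,T]\times P$ the system

$$\dot x(t,p)=f(p,x(t,p),y(t,p),u(t,p)),\qquad x(0,p)=x_0(p), \tag{1}$$

$$y(t,p)=\int_P g(p,q,x(t,q),u(t,q))\,\mathrm dq, \tag{2}$$

where $x(t,p)\in\mathbf R^n$, $y(t,p)\in\mathbf R^m$ and $u(t,p)\in U\subset\mathbf R^r$. The functional to be minimized is

$$\int_P l(p,x(T,p))\,\mathrm dp+\int_0^T\!\!\int_P L(p,x(t,p),y(t,p),u(t,p))\,\mathrm dp\,\mathrm dt. \tag{3}$$

In [8] the problem is discretized with steps $h$ in $t$ and $\tau$ in $p$, and the discrete optimality conditions are solved up to a residual of size $\tilde\rho$. The main result, [8, Theorem 1], bounds the error by $C\kappa(h+\tau+\tilde\rho)$, provided that the approximation and its residual lie in neighborhoods where the optimality system is metrically regular with constant $\kappa$.

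The work in that proof is to estimate the residual of the interpolated discrete solution in the six continuous optimality relations. In [8] three of them are treated by separate calculations. The other three, and the necessary a priori bounds, are left to the reader. A nearest-point argument is then added for the strongly regular case. We know of no other proof for this class of systems.

The aim of this paper is to replace these calculations by a single one. We split the optimality system into a part that the interpolation reproduces *exactly*, containing the time derivatives and the normal cone, and the integral of one locally Lipschitz function $K$. Apart from the terminal condition, discretization does nothing but move the arguments of $K$.

The ingredients are known. Deriving an error estimate from a residual estimate and regularity is the approach of [3, 8]; see also [1, Section 7.3] and [5] for problems governed by ordinary differential equations. Reading a finite coupled system as an integral equation for step functions is standard in the theory of graph limits [4]. Paul and Trélat [6] describe heterogeneous particle systems, including Hamiltonian ones, by a single kernel depending on two labels and two states. Our contribution is to apply this device to the entire constrained optimality system.

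Section 2 contains the assumptions and the optimality system, and Section 3 describes the numerical procedure. The proof is in Section 4 and relies on no external result. The last two sections discuss the initial state and compare the argument with that of [8].

## 2 Preliminary material

We use the spaces of [8]. Let $\mathcal X$ consist of the functions $x:D\to\mathbf R^n$, Lipschitz in $t$ and measurable in $p$, with finite norm $\|x\|_{L_\infty}+\|\dot x\|_{L_\infty}$. Let $\mathcal Z$ be the set of all $z=(x,y,u,\xi,\eta)$ such that

$$x,\xi\in\mathcal X,\qquad y,u,\eta\in L_\infty(D),\qquad x(0,\cdot)=x_0,\qquad u(t,p)\in U\ \text{ a.e.}$$

The adjoint variables $\xi\in\mathbf R^n$ and $\eta\in\mathbf R^m$ are row vectors. The norm of a tuple is the largest of the norms of its entries. Distance from a point to a set is denoted by $d$.

**Standing assumptions** (as in [8]). The set $U$ is convex and compact. The function $x_0$ is measurable and bounded; a bounded representative is fixed, so that it can be sampled. The functions $f,g,l,L$ have locally Lipschitz first derivatives. For some $\bar C$ and all arguments with $u\in U$,

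$$|f(p,x,y,u)|\le\bar C(1+|x|+|y|),\qquad |g(p,q,x,u)|\le \bar C(1+|x|).$$

For $u\in U$ let $N_U(u)=\{\nu:\langle\nu,v-u\rangle\le0\text{ for all }v\in U\}$. Define

$$E(z):=\begin{pmatrix}\dot\xi\\ -\eta\\ N_U(u)\\ -\dot x\\ -y\end{pmatrix},\qquad
K(p,z;q,z'):=\begin{pmatrix}(\xi f_x+L_x)/\Pi+\eta' g_x(q,p,x,u)\\ (\xi f_y+L_y)/\Pi\\ (\xi f_u+L_u)/\Pi+\eta' g_u(q,p,x,u)\\ f/\Pi\\ g(p,q,x',u')\end{pmatrix}.$$

Here $E$ acts on functions $z\in\mathcal Z$. In $K$, the arguments $z$ and $z'=(x',y',u',\xi',\eta')$ are finite-dimensional vectors, and $f$, $L$ and their derivatives are evaluated at $(p,x,y,u)$. The function $K$ is locally Lipschitz, hence Lipschitz on compact sets.

The necessary optimality conditions for (1)–(3), obtained in [7], now read

$$0\in E(z)(t,p)+\int_P K\big(p,z(t,p);q,z(t,q)\big)\,\mathrm dq, \tag{4}$$

$$0=l_x(p,x(T,p))-\xi(T,p). \tag{5}$$

Indeed, the five rows of (4) are relations (14), (16), (17), (12), (13) of [8], and (5) is relation (15) there. The right-hand sides, understood almost everywhere, define a mapping $F:\mathcal Z\rightrightarrows\mathcal G:=L_\infty(D)\times L_\infty(P)$. We put $\mathcal Z^*:=F^{-1}(0)$.

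## 3 Numerical procedure

For natural numbers $N,M$ let $h=T/N$, $\tau=\Pi/M$, $t_k=kh$, $p_i=i\tau$, and

$$P_i=[p_i,p_{i+1}),\qquad Q_{ki}=[t_k,t_{k+1})\times P_i.$$

The indices $i,j$ run from $0$ to $M-1$. A grid function $\tilde z$ consists of vectors $x_{ki},\xi_{ki}$ for $0\le k\le N$ and $y_{ki},u_{ki},\eta_{k+1,i}$ for $0\le k<N$, with $x_{0i}=x_0(p_i)$ and $u_{ki}\in U$. For $0\le k<N$ we abbreviate

$$z_{ki}:=(x_{ki},\,y_{ki},\,u_{ki},\,\xi_{k+1,i},\,\eta_{k+1,i}),$$

$$E_{ki}:=\Big(\frac{\xi_{k+1,i}-\xi_{ki}}h,\ -\eta_{k+1,i},\ N_U(u_{ki}),\ -\frac{x_{k+1,i}-x_{ki}}h,\ -y_{ki}\Big).$$

The Euler scheme and the rectangle rule lead to the discrete optimality system [8, (27)–(32)]. With a residual $\tilde\gamma$ on the left, and since $M\tau=\Pi$, this system is

$$\tilde\gamma_{ki}\in E_{ki}+\tau\sum_j K(p_i,z_{ki};p_j,z_{kj}), \tag{6}$$

$$\tilde\gamma^{\rm end}_i=l_x(p_i,x_{Ni})-\xi_{Ni}. \tag{7}$$

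Let $\tilde\rho$ be the largest of the norms $|\tilde\gamma_{ki}|$ and $|\tilde\gamma^{\rm end}_i|$.

Given a control, the gradient projection method of [8] solves rows 5 and 4 of (6) forward in time, and then (7) and rows 2 and 1 backward. The sum in row 3 is the gradient used to update the control. Thus every iterate has zero residual outside row 3.

We need less than this. We call $\tilde z$ a *discrete approximation* if it satisfies (6), (7) with residuals of norm at most $1$ outside row 3. No bound is imposed in row 3.

## 4 Error analysis

We embed $\tilde z$ in $\mathcal Z$ by setting, on $Q_{ki}$,

$$(\hat y,\hat u,\hat\eta):=(y_{ki},u_{ki},\eta_{k+1,i}),\qquad \hat\xi:=\xi_{ki}+\frac{t-t_k}h(\xi_{k+1,i}-\xi_{ki}),$$

$$\hat x:=x_{ki}+\frac{t-t_k}h(x_{k+1,i}-x_{ki})+\big[x_0(p)-x_0(p_i)\big],$$

and extending $\hat x,\hat\xi$ to $t=T$ by continuity. The term in square brackets ensures that $\hat x(0,\cdot)=x_0$. Its size is

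$$\delta:=\max_i\ \operatorname*{ess\,sup}_{p\in P_i}|x_0(p)-x_0(p_i)|.$$

The embedding in [8] omits this term, so it belongs to $\mathcal Z$ if and only if $\delta=0$. Membership in $\mathcal Z$ is part of the hypotheses of [8, Theorem 1]. Under those hypotheses, therefore, $\delta=0$ and the two embeddings coincide.

**Lemma 1** *Under the standing assumptions there is a constant $C$, depending only on the data of (1)–(3), with the following property. For all $N,M$ and every discrete approximation $\tilde z$ there exists $\hat\gamma$ such that*

$$\hat\gamma\in F(\hat z),\qquad \|\hat\gamma\|\le C(h+\tau+\tilde\rho+\delta). \tag{8}$$

**Proof.** *Bounds.* We use the discrete Gronwall argument. If vectors $a_k,b_k$ satisfy

$$|b_k|\le c(1+|a_k|),\qquad |a_{k+1}-a_k|\le ch(1+|a_k|+|b_k|),\qquad 0\le k<N, \tag{9}$$

then $1+|a_{k+1}|\le(1+c(1+c)h)(1+|a_k|)$, so that $1+|a_k|\le e^{c(1+c)T}(1+|a_0|)$. Hence $a_k$, $b_k$ and $(a_{k+1}-a_k)/h$ are bounded in terms of $c$, $T$ and $|a_0|$.

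By rows 5 and 4 of (6) and the growth condition, (9) holds for $a_k=(x_{ki})_i$ and $b_k=(y_{ki})_i$, with $c=1+(1+\Pi)\bar C$ and $|a_0|\le\sup|x_0|$. Consequently, the derivatives of $f,g,L,l$ that occur in (6), (7) are bounded by a constant $\mu$ depending only on the data. By rows 2 and 1 and by (7), condition (9) then holds for $a_k=(\xi_{N-k,i})_i$ and $b_k=(\eta_{N-k,i})_i$, with $c=1+(1+\Pi)\mu$ and $|a_0|\le1+\mu$.

Thus all entries of $\tilde z$, and the difference quotients of $x$ and $\xi$, are bounded by a constant $c_1$ depending only on the data. In particular,

$$|\hat z(t,p)-z_{ki}|\le c_1h+\delta\ \text{ a.e. on }Q_{ki},\qquad |\hat x(T,p)-x_{Ni}|\le\delta\ \text{ a.e. on }P_i. \tag{10}$$

*The residual.* By construction, $E(\hat z)=E_{ki}$ a.e. on $Q_{ki}$, and $\hat\xi(T,\cdot)=\xi_{Ni}$ on $P_i$. Each $P_j$ has length $\tau$. Therefore (6), (7) say that $F(\hat z)$ contains the element given on $Q_{ki}$ and $P_i$ by

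$$\begin{aligned}
\hat\gamma(t,p)&:=\tilde\gamma_{ki}+\sum_j\int_{P_j}\Big[K\big(p,\hat z(t,p);q,\hat z(t,q)\big)-K(p_i,z_{ki};p_j,z_{kj})\Big]\mathrm dq,\\
\hat\gamma^{\rm end}(p)&:=\tilde\gamma^{\rm end}_i+\big[l_x(p,\hat x(T,p))-l_x(p_i,x_{Ni})\big].
\end{aligned} \tag{11}$$

By (10), the arguments in each bracket differ by at most $c_1h+\tau+\delta$. Since $h\le T$ and $\delta\le2\sup|x_0|$, they lie in a compact set depending only on the data. If $\lambda$ is a Lipschitz constant of $K$ and $l_x$ there, then

$$\|\hat\gamma\|\le\tilde\rho+(1+\Pi)\lambda\,(c_1h+\tau+\delta).$$

Q.E.D.

We recall the two regularity notions (see [2, Chapter 3]) in the form used to fix the neighborhoods in [8]. Let $z^*\in\mathcal Z^*$ and $\kappa>0$, and let $A\subset\mathcal Z$ and $B\subset\mathcal G$ be neighborhoods of $z^*$ and $0$.

**Definition 1** $F$ is *metrically regular* (MR) at $z^*$ with $(\kappa,A,B)$ if
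$$d(z,F^{-1}(\gamma))\le\kappa\,d(\gamma,F(z))\quad\text{for all }(z,\gamma)\in A\times B.$$

**Definition 2** $F$ is *strongly metrically regular* (SMR) at $z^*$ with $(\kappa,A,B)$ if $\sigma(\gamma):=F^{-1}(\gamma)\cap A$ is single-valued and Lipschitz with constant $\kappa$ on $B$.

**Theorem 1** *Let the standing assumptions hold, and let $C$ be any constant with the property in Lemma 1. For all $\kappa>0$, $N$, $M$ and $z^*\in\mathcal Z^*$, every discrete approximation $\tilde z$, and every $\hat\gamma$ satisfying (8), the following claims hold.*

*(i) If $F$ is MR at $z^*$ with $(\kappa,A,B)$ and $\hat z\in A$, then*
$$d(\hat z,\mathcal Z^*)\le C\kappa\,(h+\tau+\tilde\rho+\delta).$$

*(ii) If $F$ is SMR at $z^*$ with $(\kappa,A,B)$ and $(\hat z,\hat\gamma)\in A\times B$, then*
$$\|\hat z-z^*\|\le C\kappa\,(h+\tau+\tilde\rho+\delta).$$

**Proof.** In case (i), $d(\hat z,F^{-1}(0))\le\kappa\,d(0,F(\hat z))\le\kappa\|\hat\gamma\|$. In case (ii), $\hat z=\sigma(\hat\gamma)$ and $z^*=\sigma(0)$, so $\|\hat z-z^*\|\le\kappa\|\hat\gamma\|$. Now apply (8). Q.E.D.

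The case $\delta=0$ contains [8, Theorem 1], with $C$ independent of $\kappa$, the mesh, the approximation, $z^*$ and the neighborhoods. Two hypotheses of that theorem have been relaxed. Claim (i) does not require $\hat\gamma\in B$. Claim (ii) holds on all of $A$, whereas [8] requires $\hat z$ to lie in the subset

$$A_{1/2}=\{z\in\mathcal Z:\ \|z-z^*\|\le d(z,\mathcal Z\setminus A)\}.$$

This subset is useful only if one describes strong regularity by a triple from Definition 1 with single-valued $\sigma$, without prescribing the Lipschitz constant of $\sigma$. That variant follows from (i), as in [8]. The point $z^*$ is then the only solution in $A$, so $\|\hat z-z^*\|=d(\hat z,\mathcal Z^*)$ for $\hat z\in A_{1/2}$.

## 5 Some extensions

The condition $\delta=0$ means that $x_0$ is a step function on the mesh. If instead $x_0$ is Lipschitz, then $\delta\le\operatorname{Lip}(x_0)\,\tau$. Theorem 1 then gives the bound $C\kappa(h+\tau+\tilde\rho)$ on every mesh, with a larger $C$.

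One may also keep the embedding of [8] when $\delta>0$. To do so, remove the initial condition from $\mathcal Z$ and append $x(0,\cdot)-x_0$ to $F$. The new component of the residual has norm $\delta$, while (10) and (11) remain valid. Hence Lemma 1 and Theorem 1 hold in this setting too.

For a merely bounded $x_0$ the term $\delta$ cannot be dropped. Take $n=m=r=1$, $\Pi=1$, $U=\{0\}$, $f=g=L=0$ and $l=x^2/2$. Let $x_0$ be the indicator function of $[\alpha,1]$, where $\alpha\in(0,1)$ is irrational. Then $K=0$ and $N_U(0)=\mathbf R$. The inclusion $\gamma\in F(z)$ prescribes $y$, $\eta$, $\dot x$, $\dot\xi$ and $x(T,\cdot)-\xi(T,\cdot)$, and so determines $z$ as a Lipschitz function of $\gamma$. Thus $F$ is MR and SMR with $A=\mathcal Z$ and $B=\mathcal G$.

The solution of this problem has $\xi^*(t,p)=x_0(p)$, while the exact discrete solution gives $\hat\xi(t,p)=x_0(p_i)$ on $P_i$. These differ by $1$ on a subinterval of the cell containing $\alpha$. With either embedding the error is therefore at least $1$ on every mesh, although $\tilde\rho=0$.

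## 6 Final discussions

The proof consists of one Gronwall argument, applied forward and backward, and formula (11). The a priori bounds are needed in [8] as well, where they are stated without proof. Formula (11) replaces the six residual calculations. The time discretization and the quadrature are not analyzed separately, and no distance to a normal cone is estimated, because the same set $E_{ki}$ occurs in the discrete and in the continuous inclusion. Claim (ii) is read off from the Lipschitz property at $\gamma=0$ (the isolated calmness of $F^{-1}$, see [1]), which removes the nearest-point argument.

Like the original, Theorem 1 is conditional. It does not assert that $F$ is regular, or that the computed approximation enters a neighborhood of regularity. The question of second order estimates raised in [8] is not addressed here.
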